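\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\step}[2]{\par\medskip\noindent\framebox{\textbf{Step #1.} #2}\par\nopagebreak\smallskip}

\begin{document}
\title[Resolvents and proximal mappings]{The Logarithmic Distance Between Resolvents and Proximal Mappings on Pinched Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the resolvent of a monotone equilibrium or inclusion problem can be from the proximal mapping of a convex function. If the curvature lies in $[-b^2,-1]$ and the problem has a solution, one convex function reproduces every resolvent step of length $D$ up to an error $\frac12\log(1+D)+C(b)$. Our main result is that the order $\log D$ is optimal for every $b>1$, already for equilibrium problems on surfaces. For $b>2$ we give an explicit analytic three-manifold of bounded geometry on which the coefficient of the logarithm is at least $\frac14-\frac1{2b}$. We apply the results to a splitting algorithm and compare them with minimax problems, where the error can be linear.
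\end{abstract}
\maketitle

\section{Introduction}
Let $K$ be a closed convex subset of a Hilbert space and $F:K\times K\to\R$ a monotone bifunction. The equilibrium problem, as studied by Blum and Oettli \cite{BO}, asks for $x^*\in K$ with
\begin{equation}\label{EP}
F(x^*,y)\ge0,\quad\forall y\in K.
\end{equation}
The inclusion problem for a monotone operator $A$, as studied by Rockafellar \cite{R76}, asks for $x^*$ with
\begin{equation}\label{IP}
0\in A(x^*).
\end{equation}
Both are solved by iterating resolvents. Both contain convex minimization, for which the resolvent is a proximal mapping. Moreau \cite{Mo} characterized proximal mappings, and Rockafellar characterized subdifferentials by cyclic monotonicity. In particular, on the real line every maximal monotone operator is a subdifferential \cite[\S24]{R70}. In the plane, the rotation by a right angle shows that this fails at every scale.

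On Hadamard manifolds, resolvents were developed for \eqref{IP} by Li et al.\ \cite{LLM,LLMW}, and for \eqref{EP} by Colao et al.\ \cite{CLMM} and Wang et al.\ \cite{WLLY}. Recent extensions to Hadamard spaces include \cite{Ch,CK}. In 2019, Khammahawong, Kumam and Chaipunya \cite{KKC} combined the two resolvents in a splitting algorithm for common solutions, and obtained minimization and minimax algorithms as special cases.

This raises the question of how special minimization is: \emph{how well can the two resolvents in that algorithm be imitated by proximal mappings?} A negatively curved manifold resembles a tree at large scales, so one might expect the situation on the line to persist up to a bounded error. We show that the correct order is logarithmic. When the curvature lies in $[-b^2,-1]$, every monotone vector field $A$ with a zero admits a convex function $f$ such that
\[
d\big(J^A_\lambda x,\prox_{\lambda f}x\big)\le\tfrac12\log\big(1+d(x,J^A_\lambda x)\big)+C(b)
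\]
for all $\lambda$ and $x$ (Theorem \ref{upper}). For no $b>1$ can the right side be replaced by a function of smaller order, even if that function may depend on the manifold and the problem (Theorem \ref{lower}).

We know of no published estimate of this kind. The nearest work we know is that of Criscitiello and Boumal \cite{CB}, who showed that the Euclidean conditions for exact interpolation by a convex function are insufficient in hyperbolic space. Our upper bound combines Perron's method with the convex hull theorem of Anderson and Bowditch \cite{An,Bo}. The lower bounds rest on the fact that, in variable curvature, two distant points can subtend very different angles at nearby observers. This is a form of the known irregularity of horospherical foliations; compare \cite{BBB}. The value $b=2$ in our second example is the pinching threshold in the $C^1$ regularity theorem of Hirsch and Pugh \cite{HP}. We use this irregularity to force a long row of proximal steps to lean to the same side, which cyclic monotonicity forbids.

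Section \ref{sec2} collects the tools. Section \ref{sec3} proves the upper and lower bounds. Section \ref{sec4} treats the splitting algorithm and minimax problems.

\section{Preliminaries}\label{sec2}
Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$ and sectional curvature $\sec$. Convexity means geodesic convexity. We refer to \cite{Ba,BH} for standard facts. The function $d$ is jointly convex, each $\exp_x^{-1}$ is $1$-Lipschitz, and
\begin{equation}\label{cos}
d^2(y,z)\le\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle+\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle .
\end{equation}
We write $[x,y]$ for a geodesic segment, $\angle_z(x,y)$ for an angle, and
\[
(x|y)_z=\tfrac12\big(d(x,z)+d(y,z)-d(x,y)\big).
\]

\begin{prop}\label{trig}
Let $\sec\le-k^2$ with $k>0$, and let $x,y,z$ be distinct. Put $\alpha=\angle_z(x,y)$ and $\beta=\angle_y(x,z)$.
\begin{itemize}
\item[(i)] $\sin(\alpha/2)\le e^{-k(x|y)_z}$.
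\item[(ii)] If $\beta>0$, then $\tan(\alpha/2)\le e^{-kd(y,z)}\cot(\beta/2)$.
\item[(iii)] If $k=1$, each side of a triangle lies within distance $1$ of the union of the other two, and $d(z,[x,y])\le(x|y)_z+2$.
\item[(iv)] In the plane of constant curvature $-k^2$, a half-plane at distance $r>0$ from a point subtends an angle at most $4e^{-kr}$ there.
\end{itemize}
\end{prop}

Parts (i) and (ii) follow from angle comparison and the hyperbolic half-angle formulas. Part (iii) is slimness of triangles, and (iv) follows from the formula for the angle of parallelism.

\begin{thm}[{\cite[Proposition 2.5.4]{Bo}; see also \cite[Proposition 3.13]{KL}}]\label{hull}
For $b\ge1$ there is a constant $\rho_b$ with the following property. Let $-b^2\le\sec\le-1$, and let $Q\subseteq M$ be a closed set such that every segment with endpoints in $Q$ lies within distance $1$ of $Q$. Then the closed convex hull of $Q$ lies within distance $\rho_b$ of $Q$.
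\end{thm}

\begin{dfn}
A multivalued vector field $A$, possibly with empty values, is \emph{monotone} if
\[
\langle u,\exp_y^{-1}z\rangle+\langle v,\exp_z^{-1}y\rangle\le0,\quad\forall u\in A(y),\ v\in A(z).
\]
For $\lambda>0$, its \emph{resolvent} is defined by $z=J^A_\lambda x$ if $\exp_z^{-1}x\in\lambda A(z)$.
\end{dfn}

By \eqref{cos} there is at most one such $z$. Let $\Gamma_0(M)$ be the set of proper lower semicontinuous convex functions $f:M\to(-\infty,\infty]$. For $f\in\Gamma_0(M)$, the unique minimizer of $f+d^2(x,\cdot)/(2\lambda)$ is denoted by $\prox_{\lambda f}x$. This mapping is nonexpansive and equals the resolvent of the monotone field $\partial f$.

Let $K\subseteq M$ be closed and convex, and let $F:K\times K\to\R$ be monotone, that is, $F(x,y)+F(y,x)\le0$. Then
\begin{equation}\label{AF}
A_F(z)=\{u\in T_zM:F(z,y)\ge\langle u,\exp_z^{-1}y\rangle\ \ \forall y\in K\},\quad z\in K,
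\end{equation}
is a monotone vector field. Its zeros form the solution set $EP(F)$ of \eqref{EP}, and $J_r^{A_F}$ is the usual resolvent $T_r^F$ of $F$.

\begin{dfn}
A bifunction $F:M\times M\to\R$ is \emph{admissible} if it is monotone, vanishes on the diagonal, is upper semicontinuous in the first variable, and is convex in the second.
\end{dfn}

\begin{thm}[\cite{WLLY}]\label{total}
If $F$ is admissible, then $T_r^F$ is defined on all of $M$ for every $r>0$.
\end{thm}

\begin{lem}[Debrunner and Flor \cite{DF}]\label{DF}
Let $\Delta\subset\R^n$ be nonempty, compact and convex. Every monotone subset of $\R^n\times\Delta$ lies in the graph of a monotone operator $B:\R^n\to2^\Delta$ with closed graph and nonempty values.
\end{lem}

\section{Main Results}\label{sec3}
The upper bound requires neither maximality of the field nor any assumption on its domain.

\begin{thm}\label{upper}
Let $-b^2\le\sec\le-1$, and let $A$ be a monotone vector field with $A^{-1}(0)\ne\emptyset$. There is $f\in\Gamma_0(M)$, minimized at every zero of $A$, such that
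\begin{equation}\label{ub}
d\big(J^A_\lambda x,\prox_{\lambda f}x\big)\le\tfrac12\log\big(1+d(x,J^A_\lambda x)\big)+\rho_b+32
\end{equation}
for every $\lambda>0$ and every $x$ in the domain of $J_\lambda^A$.
\end{thm}

\begin{proof}
Fix $p\in A^{-1}(0)$. For $c>0$, let $S_c$ be the set of points $y$ for which $A(y)$ contains a vector of norm at most $c$. Let $U_c$ be the closed $7$-neighbourhood of the closed convex hull of $S_c$. The sets $U_c$ are convex, contain $p$, and increase with $c$. The proof has three steps.

\step{I}{We construct a convex function with prescribed slopes.}
Let $\mathcal F$ consist of the convex functions $g:M\to\R$ with $g(p)\le0$ that are $c$-Lipschitz on $U_c$ for every $c>0$. Put $f=\sup\mathcal F$. Since $0\in\mathcal F$, we have $f\ge0=f(p)$. Moreover, $f\in\Gamma_0(M)$ and $f$ is $c$-Lipschitz on $U_c$. In particular, $f$ vanishes on $A^{-1}(0)$. We claim that, for $v\in\partial f(w)$,
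\begin{equation}\label{slope}
w\in\operatorname{int}U_c\ \Longrightarrow\ \|v\|\le c,
\qquad\qquad
\|v\|<c\ \Longrightarrow\ w\in U_c .
\end{equation}
The first implication is immediate. For the second, put
\[
g(y)=\min_{q\in U_c}\{f(q)+c\,d(q,y)\}.
\]
This function is convex and $c$-Lipschitz on $M$, and it agrees with $f$ on $U_c$. Hence $g\in\mathcal F$, so $f(w)\ge f(q)+c\,d(q,w)$ for some $q\in U_c$. Also $f(q)\ge f(w)-\|v\|d(q,w)$. If $\|v\|<c$, this forces $w=q$.

\step{II}{We show that the proximal step is not much longer.}
Put $z=J_\lambda^Ax$, $w=\prox_{\lambda f}x$, $D=d(x,z)$ and $D'=d(x,w)$. Then $A(z)$ contains a vector of norm $D/\lambda$, and $\partial f(w)$ contains one of norm $D'/\lambda$.

By monotonicity, $\angle_z(x,p)$ and $\angle_w(x,p)$ are at least $\pi/2$ whenever they are defined. Proposition \ref{trig}(i) and (iii) give $\hat z,\hat w\in[x,p]$ with $d(z,\hat z)\le3$ and $d(w,\hat w)\le3$. Thus
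\begin{equation}\label{twelve}
d(z,w)\le|D-D'|+12 .
\end{equation}
Suppose that $D'>D+6$. Then $\hat w\in[\hat z,p]$, so $d(w,[z,p])\le6$. Choose $c$ with $D<\lambda c<D'$. Since $z,p\in S_c$, we get $w\in\operatorname{int}U_c$, contrary to \eqref{slope}. Therefore $D'\le D+6$.

\step{III}{We show that the proximal step is not much shorter.}
Suppose that $t=D-D'>6$. Then $\hat w\in[x,\hat z]$, so there is $q\in[x,z]$ with $d(q,w)\le6$. It satisfies $d(z,q)\ge t-6$. Put $c=(D-1)/\lambda$. By \eqref{slope}, $w\in U_c$. By monotonicity,
\[
S_c\subseteq Q:=\{y:\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le(D-1)\,d(z,y)\}.
\]
The closed set $Q$ is a union of rays from $z$, so Theorem \ref{hull} applies to it by Proposition \ref{trig}(iii). Hence some $y\in Q$ has $d(q,y)\le13+\rho_b$.

If $y\ne z$, then $\sin^2(\angle_z(q,y)/2)\ge1/(2D)$. If $y=z$, then $(q|y)_z=0$. In both cases, Proposition \ref{trig}(i) yields
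\[
t-19-\rho_b\le d(z,q)-d(q,y)\le(q|y)_z\le\tfrac12\log(2D).
\]
Together with Step II and \eqref{twelve}, this proves \eqref{ub}.
\end{proof}

Applying the theorem to \eqref{AF} gives the statement for equilibrium problems.

\begin{cor}\label{corF}
Let $-b^2\le\sec\le-1$, and let $F:K\times K\to\R$ be monotone with $EP(F)\neq\emptyset$. Then \eqref{ub} holds with $T^F_\lambda$ in place of $J_\lambda^A$, for some $f\in\Gamma_0(M)$ minimized at every point of $EP(F)$.
\end{cor}

We turn to the lower bounds. Let $\HH=\{(X,Y):Y>0\}$ be the hyperbolic plane, with metric $g_\HH$ and distance $d_\HH$. We call $Y$ the height. For $b>1$, consider the warped product
\[
M_b=\big(\R\times\HH,\ dh^2+\cosh^2(bh)\,g_\HH\big).
\]
By the formulas of \cite{BON}, its sectional curvatures lie between $-b^2$ and
\[
-(1+b^2\sinh^2bh)/\cosh^2bh\le-1 .
\]
All covariant derivatives of its curvature are bounded, since their components in an adapted orthonormal frame are polynomials in $\tanh bh$.

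For a mapping $T:M\to M$ with unbounded displacement, define
\[
\Lambda(T)=\inf_{f\in\Gamma_0(M)}\ \limsup_{d(x,Tx)\to\infty}\ \frac{d(Tx,\prox_fx)}{\log d(x,Tx)} .
\]
For the resolvents above, we have proved $\Lambda\le\frac12$.

\begin{thm}\label{lower}
In each of the following cases there are an admissible bifunction $F$ on $M$ and a point $o$ with $F(o,y)\ge d(o,y)$ for all $y$, such that $T_1^F$ has unbounded displacement and satisfies the stated bound.
\begin{itemize}
\item[(a)] For every $b>1$, on some Hadamard surface $M$ with $-b^2\le\sec\le-1$, we have $\Lambda(T_1^F)>0$.
\item[(b)] For every $b>2$, on $M=M_b$, we have $\Lambda(T_1^F)\ge\frac14-\frac1{2b}$.
\end{itemize}
\end{thm}

\begin{proof}
We treat the two cases together. In case (a), $M$ is the half-plane with a modified metric, and we put $\bar x=x$.

In case (b), $\bar x$ is the $\HH$-component of $x$, and we identify $\HH$ with the totally geodesic surface $\{h=0\}$. The projection $x\mapsto\bar x$ is $1$-Lipschitz, and isometries of $\HH$ extend to $M_b$. The preimage of a geodesic of $\HH$ is a totally geodesic plane of curvature $-b^2$. It follows that preimages of convex sets are convex. It also follows that, for fixed $h$-coordinates, $d(x,y)$ increases strictly with $d_\HH(\bar x,\bar y)$.

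The bifunction will be a sum of blocks. Steps I--VI concern one block, which depends on a large number $L$ and an integer $N$. Fix a small $\delta\in(0,1)$ in case (a), and $\kappa\in(0,1-2/b)$ in case (b). Set
\[
\begin{array}{llll}
\text{(a)}\quad& E=\delta L/8,\quad& s=e^{-L/2},& \sigma=e^{-4L},\\[2pt]
\text{(b)}& E=\kappa L,& s=e^{-(1+\kappa)L},\quad& \sigma=e^{-2L}/L,
\end{array}
\qquad\text{and}\qquad D=L^3\sigma^{-2}.
\]
Here $D$ will be the length of the steps and $E$ the unavoidable error. Positive constants $c,C$ do not depend on $L$, $N$ or $f$, and $o(\cdot)$ refers to $L\to\infty$. Note that $E\le L$, $\sigma=o(s)$ and $se^{2E}=o(1)$.

\step{I}{We describe a row of leaning rays in $\HH$.}
For $u\in\R$, put
\[
W_u=\{(X-u)^2+Y^2\ge1,\ Y\ge\tfrac12\},\qquad z_u=(u-\tfrac14,\tfrac12).
\]
The set $W_u$ is convex, being the intersection of a half-plane and a horoball, and it contains $\{Y\ge1\}$. A perpendicular from inside the unit half-disc to the unit circle rises towards the circle. Hence
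\[
d_\HH\big((X,\tfrac12),W_0\big)=\arsinh\max\{\tfrac34-X^2,0\}.
\]
Let $d_0=\arsinh\frac{11}{16}=d_\HH(z_u,W_u)$. The displayed function has second derivative at most $-1$ where it is positive, and its maximum is less than $2d_0$. Therefore
\begin{equation}\label{conc}
d_\HH(z_v,W_u)+d_\HH(z_u,W_v)\le2d_0-c\min\{|u-v|^2,1\}.
\end{equation}

Let $q_u$ be the point of $W_u$ nearest to $z_u$. Let $\eta_u$ be the unit speed hyperbolic geodesic with $\eta_u(-d_0)=q_u$ and $\eta_u(0)=z_u$. It lies on a circle centred at $(u-\frac{21}8,0)$. For $t\ge0$ it descends to the right, with height comparable to $e^{-t}$, towards a boundary point $\xi_u=\xi_0+u$. Near that point its equation is
\begin{equation}\label{ray}
X=\xi_u-P_0Y^2+O(Y^4),
\end{equation}
where $P_0>0$ is an absolute constant.

We shall compare these rays with geodesics that do not lean as far. Let $\bar x=(X_*,Y_*)$ with $Y_*=o(e^{-E})$. Let $\bar w$ have height at least $ce^{-E}$ and satisfy $X(\bar w)\ge X_*-2s$. The geodesic through these points has an equation
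\[
X_*-X=P\big((X-X_*)^2+Y^2-Y_*^2\big).
\]
Substituting $\bar w$ gives $-Ce^E\le P\le Cse^{2E}$. Thus, on the branch through $\bar x$ and at heights $o(e^{-E})$,
\begin{equation}\label{other}
X=X_*-(1+o(1))P\,(Y^2-Y_*^2),\qquad -Ce^E\le P\le o(1).
\end{equation}

\step{II}{We transfer the rays to $M$.}
We shall define convex sets $W_u\subset M$, the functions $G_u=d(\cdot,W_u)$, and sets $Z_u\subset\{G_u=d_0\}$. For $z\in Z_u$, let $\gamma_z$ be the unit speed ray from $z$ that continues the shortest segment from $W_u$ to $z$. Then $G_u(\gamma_z(t))=d_0+t$, and $\gamma_z'(t)$ is the gradient of $G_u$. We require
\begin{equation}\label{sep}
G_u(z')+G_v(z)\le2d_0-c\sigma^2\qquad(z\in Z_u,\ z'\in Z_v,\ |u-v|\ge\sigma).
\end{equation}

\emph{Case} (a). Put $\omega=e^{-2L}$. Fix a smooth $\psi:\R\to[0,1]$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Take a smooth $\chi:\R\to[0,1]$ supported in $[L/2,L]$ and equal to $1$ on $[L/2+1,L-1]$. For each $j\in\mathbb Z$, use Fermi coordinates $(t,h)$ along $\eta_{js}$ and replace $g_\HH=dh^2+\cosh^2h\,dt^2$ by
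\[
g=dh^2+\Phi^2dt^2,\qquad \Phi=\cosh h-\tfrac\delta2h^2\psi(h/\omega)\chi(t).
\]
The metric changes only in the strips $\{L/2\le t\le L,\ |h|\le\omega\}$. By \eqref{ray}, the points of the $j$th strip satisfy
\begin{equation}\label{strip}
ce^{-L}\le Y\le Ce^{-L/2},\qquad X=\xi_{js}-(P_0+o(1))Y^2.
\end{equation}
In particular, the strips are disjoint. Each $\eta_{js}$ remains a unit speed geodesic, and $(1-C\omega^2)g_\HH\le g\le g_\HH$. Since $\sec=-\Phi_{hh}/\Phi$, we have $|\sec+1|\le C_0\delta$, where $C_0$ depends only on $\psi$. Choose $\delta$ so that
\begin{equation}\label{delta}
C_0\delta\le\tfrac12,\qquad (1+C_0\delta)/(1-C_0\delta)\le b^2.
\end{equation}

To leave room for other blocks, we allow any metric that agrees with this one on the band $\{e^{-2D}\le Y\le e^{2D}\}$ and satisfies $\frac14g_\HH\le g\le g_\HH$ and $\sec\le-\frac14$ everywhere. The metric is hyperbolic near $\{\frac12\le Y\le1\}$. So $W_u$ is closed, connected and locally convex, hence convex, and the perpendiculars used in \eqref{conc} still realize the distances. Thus \eqref{sep} holds with $Z_u=\{z_u\}$. Put $y_j=z_{js}$.

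\emph{Case} (b). Replace $W_u$ by its preimage in $M_b$. Let $z_u(a)$ be the point at distance $d_0$ along the outward normal geodesic to $W_u$ at $(a,q_u)$. This geodesic lies in the plane over $\eta_u$, where its points $(h,\eta_u(t))$ satisfy
\[
\tanh(bh)=\tanh(ba)\cosh b(d_0+t).
\]
As $a$ increases from $0$, the projection of $\gamma_{z_u(a)}(D)$ moves continuously along $\eta_u$, starting at $\eta_u(D)$. Since $\tanh(bh)<1$, it reaches $\eta_u(L)$ at a first value $a_0\le Ce^{-bL}$. Put
\[
Z_u=\{z_u(a):0\le a\le a_0\},\qquad y_j=z_{js}(a_0).
\]
Every point of $\eta_u([L,D])$ is then the projection of $\gamma_z(D)$ for some $z\in Z_u$.

Always $G_u(z_v(a))\le G_u(z_v)+Ca$. If $|u-v|$ is below a small fixed constant, let $q\in\HH$ be the point of $W_u$ nearest to $z_v$. Then $a\mapsto d(q,z_v(a))$ is smooth and even near $0$, with uniformly bounded second derivative. Hence $G_u(z_v(a))\le G_u(z_v)+Ca^2$. As $b>2$, we have $a_0=o(\sigma)$, and \eqref{sep} follows from \eqref{conc}.

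In both cases put $x_j=\gamma_{y_j}(D)$. These points are successive translates by $s$ in the $X$-direction.

\step{III}{We construct the bifunction of one block.}
Let $U=\{js,\ js-\sigma:0\le j\le N\}$, and set $t_{js}=0$ and $t_{js-\sigma}=10L$. For $u\in U$ and $z\in Z_u$, call $\gamma_z(D)$ a \emph{test point} of index $u$, and call $\gamma_z(t_u)$ its \emph{target}.

Let $y,y'$ be targets of distinct indices $u,v$. Put $\alpha=G_u(y')-G_u(y)$ and $\beta=G_v(y)-G_v(y')$. Since $G_u$ and $G_v$ are $1$-Lipschitz, \eqref{sep} gives $\alpha+\beta\le-c\sigma^2$. Since they are nonnegative, $\alpha,\beta\ge-d_0-10L$. For large $L$ we obtain
\begin{equation}\label{mon}
(D-t_u)\alpha+(D-t_v)\beta\le-cL^3+20L(d_0+10L)\le0 .
\end{equation}

Define $\mathbf G:M\to\R^U$ by $\mathbf G=((D-t_u)G_u)_{u\in U}$. Let $\Delta$ be the standard simplex in $\R^U$, with vertices $e_u$. By \eqref{mon}, the pairs $(\mathbf G(y),e_u)$, where $y$ is a target of index $u$, form a monotone set. Extend it to an operator $B$ by Lemma \ref{DF}, and put
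\[
F_L(x,y)=\max\{\langle\mu,\mathbf G(y)-\mathbf G(x)\rangle:\mu\in B(\mathbf G(x))\}.
\]
This bifunction is monotone because $B$ is. It is upper semicontinuous in $x$ because $B$ has closed graph and compact range, and it is convex in $y$ because $\mu\ge0$. So it is admissible. Moreover,
\begin{equation}\label{block}
\begin{gathered}
|F_L(x,y)|\le D\,d(x,y),\qquad F_L(x,\cdot)\ge0\ \text{ if }Y(\bar x)\ge1,\\
F_L(x,y)=0\ \text{ if }Y(\bar x),Y(\bar y)\ge1 .
\end{gathered}
\end{equation}
If $x$ is a test point of index $u$ with target $y$, then for all $q\in M$,
\begin{equation}\label{res}
F_L(y,q)\ge(D-t_u)\big(G_u(q)-G_u(y)\big)\ge\langle\exp_y^{-1}x,\exp_y^{-1}q\rangle .
\end{equation}

We claim that for large $L$, and then large $N$, no $f\in\Gamma_0(M)$ satisfies
\begin{equation}\label{hyp}
d(\prox_fx,y)\le E\quad\text{for every test point $x$ with target $y$.}
\end{equation}
Suppose that $f$ does, and put $w_j=\prox_fx_j$ for $0\le j\le N$.

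\step{IV}{We bound an angle from below.}
We show that, for every test point $x'$ of index $js-\sigma$,
\begin{equation}\label{angle}
\angle_{w_j}(x_j,x')\ge\sigma/L .
\end{equation}
Write $w=w_j$, $w'=\prox_fx'$, $m=d(w,x_j)$, $m'=d(w',x')$ and $\ell=d(w,w')$. All points of $Z_{js-\sigma}$ lie within distance $1$ of $y_j$. Hence \eqref{hyp} gives
\[
m\ge D-L,\quad m'\le D-9L,\quad d(w,x')\ge D-L-1,\quad 8L-1\le\ell\le12L+1.
\]
Put $\theta=\angle_w(x_j,w')$, $\theta'=\pi-\angle_{w'}(x',w)$ and $\varphi=\angle_w(w',x')$. The angle in \eqref{angle} is at least $\theta-\varphi$. Convexity of $d(\cdot,x')$ gives $m'\ge d(w,x')-\ell\cos\varphi$, so $\varphi\le\pi/3$. This settles the case $\theta\ge\pi/2$.

Let $\theta<\pi/2$. Monotonicity of $\partial f$ gives $m\cos\theta\le m'\cos\theta'$. Hence $\theta'<\theta$ and
\[
\theta^2/2\ge1-m'/m\ge8L/D .
\]
Proposition \ref{trig}(ii) gives $\tan(\varphi/2)\le e^{-\ell/2}\tan(\theta'/2)$, so $\varphi\le\theta/2$. Thus $\theta-\varphi\ge2\sqrt{L/D}=2\sigma/L$.

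\step{V}{We show that $X(\bar w_j)\le X(\bar x_j)-s$ for every $j$.}
Suppose that this fails for some $j$. We shall contradict \eqref{angle}. By \eqref{hyp}, the height of $\bar w_j$ is at least $ce^{-E}$.

\emph{Case} (a). Let $\gamma$ be the ray from $z_{js-\sigma}$, and put $x'=\gamma(D)$. In Fermi coordinates along $\eta_{js}$, it starts with $|t|+|h|+|\dot h|\le C\sigma$. It satisfies
\[
\ddot h=(1-\dot h^2)\Phi_h/\Phi,\qquad \Phi^2\dot t^2=1-\dot h^2 .
\]
While $|h|\le\omega/2$, we have $|\ddot h|\le(1-\delta\chi(t)+\omega^2)|h|$, and therefore
\[
(h^2+\dot h^2)'\le(2-\delta\chi(t)+\omega^2)(h^2+\dot h^2).
\]
Since $\sigma e^L=o(\omega)$, Gronwall's inequality shows that $|h|+|\dot h|=o(\omega)$ and $\dot t=1+O(\omega^2)$ until $t=L$. At $t=L$ it gives
\[
|h|+|\dot h|\le C\sigma e^{L-\delta L/4}.
\]
At that moment $\gamma$ has height comparable to $e^{-L}$ and points almost straight down. It then continues as a hyperbolic geodesic up to time $D$. Consequently $x'$ and $x_j$ lie in the Euclidean half-disc about $\xi_{js}$ of radius $r=C\sigma e^{-\delta L/4}$.

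By \eqref{other}, at the heights occurring in \eqref{strip} the hyperbolic segments from $w_j$ to $x_j$ and to $x'$ satisfy
\[
\xi_{js}-o(1)Y^2\le X\le\xi_{js}+Ce^EY^2=\xi_{js}+o(s).
\]
They therefore miss every strip. They also stay in the band, so they are geodesics of $M$. Proposition \ref{trig}(iv) now gives
\[
\angle_{w_j}(x_j,x')\le Cre^E\le C\sigma e^{-\delta L/8}=o(\sigma/L),
\]
a contradiction.

\emph{Case} (b). Here $\bar x_j=\eta_{js}(L)=(X_*,Y_*)$ with $Y_*$ comparable to $e^{-L}$, so $\sigma=o(Y_*^2)$. Continue the hyperbolic geodesic from $\bar w_j$ through $\bar x_j$. At height $Y_*$ it lies to the right of $\eta_{js-\sigma}$. At height $Y_*/2$ it has $X\le X_*+o(Y_*^2)$ by \eqref{other}, whereas $\eta_{js-\sigma}$ has
\[
X=X_*+\big(\tfrac34P_0+o(1)\big)Y_*^2
\]
by \eqref{ray}. So the two cross between these heights. By Step II, the crossing point is the projection of a test point $x'$ of index $js-\sigma$.

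The points $w_j,x_j,x'$ now lie in one totally geodesic plane of curvature $-b^2$. The last two lie in a half-plane of it, bounded by $\R\times\{\bar x_j\}$, whose distance from $w_j$ is at least $L-E-1$. Since $b(1-\kappa)>2$, Proposition \ref{trig}(iv) gives
\[
\angle_{w_j}(x_j,x')\le Ce^{-b(1-\kappa)L}=o(\sigma/L),
\]
again a contradiction.

\step{VI}{We contradict cyclic monotonicity.}
We first find $\varepsilon>0$, independent of $N$ and $f$, such that
\begin{equation}\label{gain}
d^2(w_j,x_j)-d^2(w_j,x_{j-1})\ge\varepsilon,\qquad 1\le j\le N.
\end{equation}
In case (b), $d^2(w,x_j)-d^2(w,x_{j-1})$ is positive and continuous on the compact set where $d(w,y_j)\le E$ and $X(\bar w)\le X(\bar x_j)-s$. Translations are isometries, so \eqref{gain} follows.

In case (a), use the formula
\[
\cosh d_\HH\big((X,Y),(X_*,Y_*)\big)=\frac{(X-X_*)^2+Y^2+Y_*^2}{2YY_*}.
\]
For the pair $w_j,x_j$ the numerator is at most $Ce^{2E}$. By Step V, it drops by at least $s^2$ when $x_j$ is replaced by $x_{j-1}$. Hence
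\[
d_\HH(w_j,x_j)-d_\HH(w_j,x_{j-1})\ge cs^2e^{-2E}\ge ce^{-5L/4}.
\]
When parametrized proportionally, the segments $[w_j,x_j]$ and $[y_j,x_j]$ of $M$ stay within distance $E$ of each other. So the first stays in the band and can meet the strips only in its initial part of length $2L$. Thus $d(w_j,x_j)\ge d_\HH(w_j,x_j)-CLe^{-4L}$. As $d\le d_\HH$, we obtain \eqref{gain}.

Now compare, in the definition of $\prox_fx_{j-1}$, the point $w_{j-1}$ with $w_j$. In the definition of $\prox_fx_N$, compare $w_N$ with $w_0$. When these inequalities are added the values of $f$ cancel, leaving
\[
\sum_{j=0}^Nd^2(w_j,x_j)\le\sum_{j=1}^Nd^2(w_j,x_{j-1})+d^2(w_0,x_N).
\]
Since $d(y_0,y_N)\le C\log(2+N)$, it follows from \eqref{gain} that
\[
N\varepsilon\le\big(E+D+C\log(2+N)\big)^2 .
\]
This is false for large $N$. The claim of Step III is proved.

\step{VII}{We assemble the blocks.}
In case (b), choose $\kappa_k\uparrow1-2/b$. In both cases choose $L_k\to\infty$ and $N_k$ so that the claim holds for the $k$th block and
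\[
\beta_k:=1+\sum_{i<k}D_i\le\log L_k .
\]
Move the $k$th block by the hyperbolic isometry $(X,Y)\mapsto(\varrho_kX,\varrho_kY)$. Choose $\varrho_k\downarrow0$ so that the bands $\{\varrho_ke^{-2D_k}\le Y\le\varrho_ke^{2D_k}\}$ are disjoint and lie below $Y=1$. In case (a), modify the metric in all these bands. The result is a smooth complete metric with $|\sec+1|\le C_0\delta$, and it is allowed in Step II for every block.

Let $F_k$ be the bifunction of the $k$th block, and let $o=(0,1)\in\HH$. Define
\[
F(x,y)=d(o,y)-d(o,x)+\sum_{k\ge1}F_k(x,y).
\]
By \eqref{block}, the sum is locally finite on $M\times M$. So $F$ is admissible, and $F(o,y)\ge d(o,y)$. By Theorem \ref{total}, $T=T_1^F$ is defined everywhere.

Let $x$ be a test point of the $k$th block, with target $y$, and put $q=Tx$. For $i>k$ we have $F_i(y,\cdot)\ge0$. Thus \eqref{block} and \eqref{res} give
\[
\langle\exp_y^{-1}x,\exp_y^{-1}q\rangle\le F(y,q)+\beta_kd(y,q).
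\]
Also $\langle\exp_q^{-1}x,\exp_q^{-1}y\rangle\le F(q,y)$. Adding and using \eqref{cos}, we get $d(y,Tx)\le\beta_k$.

Therefore, for every $f\in\Gamma_0(M)$ and every $k$, some test point $x$ satisfies
\[
d(Tx,\prox_fx)\ge E_k-\log L_k,\qquad d(x,Tx)=D_k+O(L_k).
\]
In case (b), $E_k/\log D_k\to\frac14(1-\frac2b)$, as required. In case (a), $E_k/\log D_k\to\delta/64$. There we finally multiply both the metric and $F$ by $1-C_0\delta$. This changes neither $T$ nor the class of proximal mappings, and by \eqref{delta} it places the curvature in $[-b^2,-1]$. Adding $d(o,y)-d(o,x)$ to $F$ once more restores $F(o,y)\ge d(o,y)$. By the argument just used, it moves $T$ by at most $1$, so $\Lambda(T)>0$ is preserved.
\end{proof}

\begin{rem}
In Theorem \ref{lower} we have $F(x,o)<0$ for $x\neq o$. So $EP(F)=\{o\}$, and $F$ satisfies all the assumptions (A1)--(A6) of \cite{KKC}. The field $A_F$ has everywhere defined resolvents and is therefore maximal monotone. Hence the lower bounds hold for inclusion problems as well.
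\end{rem}

\begin{cor}
For every $b>1$, the order of the error in Theorem \ref{upper} and Corollary \ref{corF} is optimal. The least coefficient of the logarithm that is valid for all $b$ lies in $[\frac14,\frac12]$.
\end{cor}

\begin{rem}
We do not determine this coefficient exactly. The lower bounds also make no assertion about constant curvature, or about metrics with $b\le2$ and bounded derivatives of curvature.
\end{rem}

\section{Applications}\label{sec4}
We return to the two special cases considered in \cite{KKC}.

\subsection{Minimization problems}
Let $A$ and $F$ be monotone, with $\Omega=EP(F)\cap A^{-1}(0)\ne\emptyset$. Suppose that the splitting algorithm
\[
y_n=\exp_{x_n}\alpha_n\exp_{x_n}^{-1}J_{\lambda_n}^Ax_n,\qquad
x_{n+1}=\exp_{x_n}\beta_n\exp_{x_n}^{-1}T^F_{r_n}y_n
\]
is well defined, where $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n,r_n>0$. Far from $\Omega$, its iterates follow those of a minimization algorithm.

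\begin{thm}
Let $-b^2\le\sec\le-1$. There are $f,g\in\Gamma_0(M)$, depending only on $A$ and $F$ and minimized at every point of $\Omega$, with the following property. If $\{\tilde x_n\}$ is generated from $\tilde x_0=x_0$ by the same scheme with $\prox_{\lambda_nf}$ and $\prox_{r_ng}$, then
\[
d(x_n,\tilde x_n)\le n\big(\log(1+d(x_0,\Omega))+2\rho_b+64\big).
\]
\end{thm}

\begin{proof}
Take $f$ and $g$ from Theorem \ref{upper} and Corollary \ref{corF}. For either resolvent $J$ and any $p\in\Omega$, monotonicity gives
\[
d^2(x,Jx)+d^2(Jx,p)\le d^2(x,p).
\]
Hence $x_n$ and $y_n$ stay within $d(x_0,p)$ of $p$, and every resolvent step has length at most $d(x_0,\Omega)$. Each of the two substitutions thus causes an error at most $\frac12\log(1+d(x_0,\Omega))+\rho_b+32$. Proximal mappings are nonexpansive and $d$ is convex, so the errors at most add.
\end{proof}

\subsection{Saddle points in a minimax problem}
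Let $M=M_1\times M_2$, and let $K_i\subseteq M_i$ be a geodesic line with arclength parameter $s_i$. Then $K_1\times K_2$ is a flat plane. The saddle function $H(s_1,s_2)=s_1s_2$ has the associated field $V_H(s_1,s_2)=(-s_2,s_1)$. This field admits no logarithmic estimate, whatever the curvatures of the factors.

\begin{prop}
Let $\Pi\subseteq M$ be a totally geodesic Euclidean plane with an origin, and let $R$ be its rotation by a right angle, regarded as a vector field on $\Pi$. For every $f\in\Gamma_0(M)$ and $t>0$, there is $x\in\Pi$ with $d(x,J_1^Rx)=t$ and $d(J_1^Rx,\prox_fx)\ge t/\sqrt2$.
\end{prop}

\begin{proof}
We have $J_1^Rx-x=-\frac12(x+Rx)$. The function $\phi(x)=\min\{f+\frac12d^2(x,\cdot)\}$ is finite and convex, hence continuous. Let $x$ minimize it on the circle $|x|=\sqrt2\,t$ in $\Pi$, and put $w=\prox_fx$. The smooth function $f(w)+\frac12d^2(w,\cdot)$ touches $\phi$ from above at $x$, so it too has a minimum on the circle at $x$. Thus $\langle\exp_x^{-1}w,Rx\rangle=0$. Since $\exp_x^{-1}$ is $1$-Lipschitz,
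\[
d(w,J_1^Rx)\ge\big\|\exp_x^{-1}w+\tfrac12(x+Rx)\big\|\ge\tfrac12|x|=t/\sqrt2 .\qedhere
\]
\end{proof}

Symmetric spaces of noncompact type are negatively pinched in rank one and contain flat planes in higher rank. We obtain the following.

\begin{cor}
On a symmetric space of noncompact type, the resolvents of all monotone vector fields with a zero can be approximated by proximal mappings with an error sublinear in the step length if and only if the rank is one.
\end{cor}

\end{document}
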